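\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[2]{\|#1\|_{[#2]}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textit{#1}}

\title{Hypercontractivity without Tail Assumptions:\\ Token-Level Bounds for LLM Alignment under Heavy-Tailed Rewards}
\author{Claude}
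\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees against reward hacking usually charge for the divergence between the laws of whole responses. At a budget of $\eps$ nats, the error of a reward model can then be amplified exponentially in $\eps$, unless it is assumed small in a strong norm such as a sub-Weibull norm. We obtain polynomial bounds from second moments alone by changing the constraint: we bound the sum of the next-token $\chi^2$ divergences along every response. We identify the norm dual to this constraint and show that it characterizes the inflation of every square-integrable reward. Our main theorem is that this norm satisfies Bonami's hypercontractive inequality, with the sharp constant, for every autoregressive reference model. As a result, an error of degree $d$ and size $\delta$ is amplified to at most $\delta(e\eps/d)^{d/2}$, whatever the vocabulary, the response length and the tails. This is optimal up to a factor $O(d^{1/4})$. For independent tokens we also treat infinite variance and find the sharp exponent for every R\'enyi order. In reinforcement learning from human feedback (RLHF), these results give gold-reward regret bounds that are polynomial in the budget, with matching lower bounds. They also separate token-level from sequence-level control. In one example, KL regularization, R\'enyi regularization of any order and best-of-$n$ all gain $O(\sqrt{\log(1/\delta)})$ in gold reward, while the token-level constraint guarantees a gain of order $\delta^{-1/(d-1)}$, and an unbounded gain when $d=1$.

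\medskip\noindent\textbf{Keywords:} heavy tails, hypercontractivity, level-$d$ inequality, $\chi^2$ divergence, catastrophic Goodhart, RLHF.
\end{abstract}

\section{Introduction}

A reward model is fitted on responses from a reference policy $P$ and is then optimized by another policy $Q$. The effect of its error $\Delta$ on the optimized policy is usually bounded by a change of measure. If $\Delta$ has standard deviation $\delta$ under $P$, and $Q$ is within R\'enyi-$2$ divergence $\eps$ of $P$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:classical}
|\E_Q\Delta-\E_P\Delta|\le \delta\sqrt{e^{\eps}-1}.
\end{equation}
This estimate underlies the guarantees for $\chi^2$-regularized alignment \citep{huang2025chi,huang2025bon}. It cannot be improved for general errors, and it certifies budgets only of order $\log(1/\delta)$.

Tail assumptions allow larger budgets. A KL constraint limits the inflation of a sub-Gaussian error to order $\sqrt\eps$ \citep{russo2020}, although it fails for heavy tails, a phenomenon called catastrophic Goodhart \citep{kwa2024}. \citet{zhang2026} showed that a R\'enyi constraint limits the inflation of a sub-Weibull reward $f$ to order $\eps^{1/\theta}\|f\|_{\psi_\theta}$. Two difficulties remain. Fitting a reward model controls the variance of its error, and this can be far smaller than the sub-Weibull norm as soon as the vocabulary contains rare tokens. Moreover, a bound on the proxy reward does not show that the gold reward improves.

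Sub-Weibull tails have a familiar source. By hypercontractivity, a polynomial of degree $d$ in independent signs or Gaussians is sub-Weibull with $\theta=2/d$, and its norm is controlled by its variance. This fails for rare or heavy-tailed tokens, already when $d=1$. We show that its consequence for changes of measure survives under a suitable constraint. Write $P_t,Q_t$ for the next-token laws, and suppose that
\begin{equation}\label{eq:budget}
\sum_{t}\chi^2\bigl(Q_t(\cdot\mid y_{<t})\,\|\,P_t(\cdot\mid y_{<t})\bigr)\le\eps
\qquad\text{for every response }y.
\end{equation}
Then every error of degree $d\le\eps$ and size $\delta$ satisfies
\begin{equation}\label{eq:headline}
|\E_Q\Delta-\E_P\Delta|\le\delta\Bigl(\frac{e\eps}{d}\Bigr)^{d/2}.
\end{equation}
For independent tokens, this covers every sum of functions of at most $d$ tokens, with $\delta$ its standard deviation. For a general reference policy, degree is measured in the innovations of the tokens (Definition~\ref{def:degree}). The constraint is the same for every $d$. Our main contributions are:
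\begin{enumerate}
\item \textbf{The dual norm of a token-level budget.} We introduce a norm $\tn{\cdot}{p}$, computed by a backward mean--variance recursion. The inflation of a reward under \eqref{eq:budget} is $O(\eps^{1/\theta})$ if and only if its norm is $O(p^{1/\theta})$ (Section~\ref{sec:norm}).

\item \textbf{Hypercontractivity without tail assumptions.} This norm satisfies the sharp hypercontractive inequality for iterated sums of arbitrary martingale differences with bounded total conditional covariance. This yields \eqref{eq:headline}, which is optimal up to a factor $\sqrt e\,d^{1/4}$ (Section~\ref{sec:hyper}).

\item \textbf{Infinite variance and the R\'enyi order.} For independent tokens, a low-degree reward of an aligned response is an exact signed sum of rewards of responses that are close in law to the reference. This gives the sharp inflation exponent $d/\min(\alpha,2)$ for token-level budgets of every order $\alpha>1$ (Section~\ref{sec:alpha}).

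\item \textbf{Gold-reward guarantees for RLHF.} We bound the regret of proxy maximization under \eqref{eq:budget} and the number of preferences that it needs, with lower bounds for both. We also show that sequence-level regularizers of the proxy score, R\'enyi divergences included, can have a ceiling on gold reward that \eqref{eq:budget} removes (Section~\ref{sec:rlhf}).
\end{enumerate}

\subsection*{Related Work}

\paragraph{Hypercontractivity and level-$d$ inequalities.}
The inequality for signs is due to \citet{bonami1970}; see \citet{odonnell2014}. Our main proof follows the outline of its classical induction, with the dual norm taking the place of the two-point inequality. \citet{carlen1991} proved related $L^p$ bounds for iterated integrals of continuous martingales. On general product spaces, \citet{keevash2021} and \citet{keller2023} recover hypercontractivity for \emph{global} functions. The level-$d$ inequality of \citet[Theorem~1.5]{keller2023} is the result closest to \eqref{eq:headline}. It concerns a product measure conditioned on a set whose density increases by at most $r^{|S|}$ when a small set $S$ of coordinates is fixed. Our hypothesis is sequential and neither implies nor follows from theirs. It allows unbounded next-token ratios, and the reference need not be a product. \citet{kunisky2024} bounds the low-degree part of the likelihood ratio of a mixture of product measures.

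\paragraph{Reward overoptimization and distribution shift.}
\citet{gao2023} measured overoptimization empirically. \citet{aouad2026} derive a gold gain of order $\sqrt{\min(K,\log M)}$ at KL budget $K$ from $M$ comparisons, in a model with independent, unstructured rewards. For additive rewards in a Markov decision process with horizon $H$, \citet{jia2025} replace trajectory coverage by state--action coverage at a cost $H^{3/2}$. Our bounds cover every degree and have no horizon factor, under a different hypothesis on the policy. For known linear features, pessimism gives bounds in terms of feature coverage \citep{zhu2023}; Corollary~\ref{cor:level} bounds such a coverage coefficient without knowledge of the features. \citet{kalavasis2024} transfer low-degree polynomials between distributions by anti-concentration.

\paragraph{Sequential divergences.}
Expected sums of conditional divergences appear in \citet{lacker2020}, and an expected sum of per-step $\chi^2$ divergences is used for rare-event simulation by \citet{yang2026}. Proposition~\ref{prop:fail} shows that an expected budget is insufficient here. Enforcing a budget along every path is the idea of a privacy filter \citep{feldman2021}. Our one-step duality is a variant of the one for monotone mean--variance preferences \citep{maccheroni2009}. Section~\ref{sec:alpha} combines two known ideas, amplification by subsampling \citep{mironov2019} and local decoding of polynomials on the cube \citep{bafna2020}.

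\subsection*{Overview}
Section~\ref{sec:norm} develops the dual norm, and Section~\ref{sec:hyper} contains the main inequality. Section~\ref{sec:alpha} treats general R\'enyi orders, and Section~\ref{sec:rlhf} gives the applications to RLHF. All proofs are in the appendix. Table~\ref{tab:roadmap} lists the results.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Object}&\textbf{Sequence-level control}&\textbf{This paper}\\
\midrule
Dual norm&$L^p$, $\psi_\theta$&$\tn{\cdot}{p}$ (Theorem~\ref{thm:dual})\\
Hypercontractivity&Needs moment assumptions&Second moments suffice (Theorem~\ref{thm:hyper})\\
Inflation, degree $d$, size one&$\sqrt{e^\eps-1}$, even for $d=1$&$(e\eps/d)^{d/2}$ (Corollary~\ref{cor:level})\\
Inflation, $p$-th moment, $1<p<2$&Exponential in $\eps$&$27^d(\eps/d)^{d/2}$ (Theorem~\ref{thm:alpha})\\
Gold gain in Section~\ref{sec:ceiling}&$O(\sqrt{\log(1/\delta)})$&Order $\delta^{-1/(d-1)}$ (Theorem~\ref{thm:sep})\\
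Preference data&$\chi^2$ coverage up to $e^\eps$&$(e\eps/d)^d$ (Theorem~\ref{thm:pref})\\
\bottomrule
\end{tabular}
\caption{Roadmap of results. The budget is $\eps$, the degree is $d$, and the size of the reward error is $\delta$.}
\label{tab:roadmap}
\end{table}

\subsection*{Notation}
We fix a prompt and suppress it. A response is $y=(y_1,\dots,y_T)$, with tokens in standard Borel spaces; finite vocabularies are the main case. The symbols $\E$, $\Var$, $\sd$ and $\|\cdot\|_p$ refer to $P$, and $\E_t$, $\Var_t$ are conditional on $y_{\le t}$. A policy $Q$ has next-token laws $Q_t\ll P_t$, with densities $L_t=dQ_t/dP_t$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $[k]=\{1,\dots,k\}$, and
\[
\Phi_d(\eps)=(e\eps/d)^{d/2}\qquad(\eps\ge d\ge1).
\]
Constants $c,C$ depend only on their subscripts.

\section{Token-Level Budgets and Their Dual Norm}\label{sec:norm}

This section defines the constraint and characterizes the rewards that it protects. No degree assumption is made here.

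\subsection{Pathwise budgets}

\begin{definition}[Token-level budget]
For a policy $Q$, put $\chi_t^2=\Var_{t-1}(L_t)$ and $A_t=\sum_{s\le t}\chi_s^2$. Let $\Pi_\eps$ be the set of policies with $A_T\le\eps$ on every response. The \emph{inflation} of a reward $f$ is
\[
G_f(\eps)=\sup_{Q\in\Pi_\eps}\E_Q|f|.
\]
\end{definition}

The quantity $A_t$ is known before token $t$ is drawn, so the budget can be imposed on any trained policy during decoding. The \emph{filtered policy} $Q^\eps$ draws token $t$ from $Q_t$ if $A_t\le\eps$, and from $P_t$ otherwise. It lies in $\Pi_\eps$, and its density equals that of $Q$ on $\{A_T\le\eps\}$.

If all $L_t\le K$, then $\chi_t^2\le 2K\,\mathrm{KL}(Q_t\|P_t)$, because $x\log x$ has second derivative at least $1/K$ on $(0,K]$. By Markov's inequality, a policy with such ratios and KL divergence $\eps$ is then within total variation $\eta$ of a member of $\Pi_{2K\eps/\eta}$.

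\subsection{A variational formula}

\begin{definition}[Token-level norm]
For $p\ge2$, put $\lambda=p-1$ and $D_t=\prod_{s\le t}(1+\chi_s^2/\lambda)^{-1/2}$. Define
\[
\tn fp=\sup_Q\E_Q\bigl[|f|\,D_T\bigr],
\]
where the supremum is over all policies with finite $\chi_t$.
\end{definition}

\begin{theorem}[Duality for token-level budgets]\label{thm:dual}
Let $f\in L^2(P)$, $p\ge2$ and $\lambda=p-1$.
\begin{enumerate}[(i)]
\item Put $N_T=|f|$. Given $N_t$, let $s_t$ be the unique nonnegative solution of $s_t=(1-1/\lambda)\E_{t-1}(N_t\vee s_t)$, and put
\[
N_{t-1}^2=\bigl(\E_{t-1}(N_t\vee s_t)\bigr)^2+\lambda\Var_{t-1}(N_t\vee s_t).
\]
Then $\tn fp=N_0$. The supremum is attained by the policy with $L_t\propto(N_t-s_t)_+$.
\item For every $\eps\ge0$,
\begin{equation}\label{eq:twosided}
e^{-\eps/(2\lambda)}G_f(\eps)\le\tn fp\le\sum_{j\ge1}2^{1-j}G_f(4j\lambda).
\end{equation}
\item We have $\tn f2=\|f\|_2$ and $\tn fp\le\min\{\|f\|_{2p-2},\ \lambda^{T/2}\|f\|_2\}$.
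\end{enumerate}
\end{theorem}

By (ii), for every $\theta>0$ the quantities
\[
\sup_{\eps\ge1}\eps^{-1/\theta}G_f(\eps)\qquad\text{and}\qquad\sup_{p\ge2}p^{-1/\theta}\tn fp
\]
agree up to a factor depending only on $\theta$. This is the token-level counterpart of the moment characterization of sub-Weibull variables. By (iii), both are at most $C_\theta\|f\|_{\psi_\theta}$, so $\Pi_\eps$ retains the rate $\eps^{1/\theta}$ of \citet{zhang2026}. Section~\ref{sec:hyper} shows that they can also be finite for rewards with no moment beyond the second.

\subsection{Sequence-level and averaged budgets are insufficient}

Neither the $\chi^2$ divergence nor the pathwise bound in \eqref{eq:budget} can be relaxed in the obvious way.

\begin{proposition}\label{prop:fail}
There are references with independent tokens for which the following hold.
\begin{enumerate}[(i)]
\item For every $\eps>0$, there are a centered reward $f$ of variance one, depending on one token, and a policy whose R\'enyi divergence from $P$ is $\eps$ at every order in $[1,\infty]$, such that $\E_Qf=\sqrt{e^\eps-1}$.
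\item For every $M$, there are a centered reward $f$ of variance one, which is a sum of functions of two tokens, and a policy with $\E_QA_T\le2$ and $\E_Qf\ge M$.
\end{enumerate}
\end{proposition}

The response in (i) has a single token. The example therefore also rules out pathwise sums of token-level KL or R\'enyi divergences.

\section{Hypercontractivity without Tail Assumptions}\label{sec:hyper}

We now define low-degree rewards for an arbitrary reference and bound their token-level norms.

\subsection{Degree under an autoregressive reference}

Counting tokens is not enough when the tokens are dependent. Let $y_t$ be the length of the current run of heads in fair coin tossing. The reward $2^{T/2}\one\{y_T=T\}$ depends on one token and has second moment one. Forcing heads costs $A_T=T$ and raises its mean to $2^{T/2}$. We therefore count interactions between innovations.

\begin{definition}[Degree and size]\label{def:degree}
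An \emph{innovation process} is a sequence $\xi_t=\xi_t(y_{\le t})\in\R^m$, for any $m$, with $\E_{t-1}\xi_t=0$, whose conditional covariances $C_t=\E_{t-1}\xi_t\xi_t^\top$ satisfy $\sum_tC_t\preceq I$ on every response. Put $S_0=1$ and
\[
S_k=\sum_{t_1<\dots<t_k}\xi_{t_1}\otimes\dots\otimes\xi_{t_k}.
\]
A reward $f$ has \emph{degree $d$ and size $\sigma$}, written $f\in\cD_d(\sigma)$, if $f-\E f$ is a limit in $L^2(P)$ of sums $\sum_{k=1}^d\langle c_k,S_k\rangle$ with deterministic tensors $c_k$ and $\sum_{k=1}^d|c_k|^2\le\sigma^2$.
\end{definition}

The innovations may depend on the entire prefix. For instance, they may be centered and rescaled hidden states of a network. They may also be chosen to suit $f$, and the decoder need not know them.

\begin{proposition}[Rewards of low degree]\label{prop:examples}
\leavevmode
\begin{enumerate}[(i)]
\item For any $P$, if $\sum_t\Var_{t-1}(\E_tf)\le\sigma^2$ on every response, then $f\in\cD_1(\sigma)$.
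\item Let $P$ have full support on a finite vocabulary. At each prefix choose an orthonormal basis $(\psi_{t,j})_j$ of the centered functions of the next token. The products $\psi_{t_1,j_1}\cdots\psi_{t_k,j_k}$, with $k\ge0$ and $t_1<\dots<t_k$, form an orthonormal basis of $L^2(P)$. If the expansion of $f$ stops at $k=d$, then $f\in\cD_d(\sd f)$.
\item If the tokens are independent and $f$ is a sum of square-integrable functions of at most $d$ tokens, then $f\in\cD_d(\sd f)$.
\item Let $P$ be a hidden Markov model with finitely many states and tokens, a fixed initial state and arbitrary emissions. Suppose that its transitions satisfy $a\nu_t(h')\le K_t(h,h')\le b\nu_t(h')$, for probability vectors $\nu_t$ and some $a>0$. If $f$ is a sum of functions of at most $d$ tokens, then $f\in\cD_d((b/a)^{d/2}\sd f)$.
\end{enumerate}
\end{proposition}

\subsection{The main inequality}

\begin{theorem}[Tail-free hypercontractivity]\label{thm:hyper}
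For every reference policy, every innovation process and every $p\ge2$,
\begin{equation}\label{eq:hyper}
\Bigl\|\sum_{k=0}^d\langle c_k,S_k\rangle\Bigr\|_{[p]}^2\le\sum_{k=0}^d(p-1)^k|c_k|^2.
\end{equation}
\end{theorem}

For uniform signs, the two-point inequality $\|X\|_p^2\le(\E X)^2+(p-1)\Var X$ and Theorem~\ref{thm:dual}(i) give $\|f\|_p\le\tn fp$. Thus \eqref{eq:hyper} contains Bonami's $(2,p)$ inequality, and the constant $p-1$ is optimal. In general the $L^p$ norm of the sum may be infinite for every $p>2$.

The proof updates the coefficients of the polynomial as tokens are revealed, and measures them in the covariance that has not yet been spent. Their norm, discounted by $D_t$, is a supermartingale under every policy at once.

\begin{corollary}[Level-$d$ inequality for autoregressive policies]\label{cor:level}
Let $\eps\ge d$ and $Q\in\Pi_\eps$. Then
\[
\E_Q|f-\E f|\le\sigma\,\Phi_d(\eps)\quad\text{for all }f\in\cD_d(\sigma),
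\qquad\text{and}\qquad
\sum_{k=1}^d|\E_QS_k|^2\le\Bigl(\frac{e\eps}{d}\Bigr)^d
\]
for every innovation process. Conversely, for uniform signs there are $f_T\in\cD_d(1)$ and $Q\in\Pi_\eps$ with $\E_Qf_T-\E f_T\to\eps^{d/2}/\sqrt{d!}$ as $T\to\infty$. This limit is at least $\Phi_d(\eps)/(\sqrt e\,d^{1/4})$.
\end{corollary}

Up to the factor $\sqrt e\,d^{1/4}$, fair coin flips are therefore the worst case. Rare tokens and heavy tails give the policy no further advantage over the class $\cD_d(\sigma)$.

\section{Infinite Variance and the Choice of R\'enyi Order}\label{sec:alpha}

For independent tokens, a second argument removes the variance assumption as well. For $\alpha>1$, let $\Pi^\alpha_\eps$ be the set of policies with
\[
\sum_t\bigl(\E_{t-1}L_t^\alpha-1\bigr)\le\eps\qquad\text{on every response}.
\]
Thus $\Pi^2_\eps=\Pi_\eps$. Put $\alpha'=\alpha/(\alpha-1)$ and $\gamma=\min(\alpha,2)$.

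\begin{theorem}[Self-correction of low-degree rewards]\label{thm:alpha}
Let $P$ be a product measure, $\eps\ge d$ and $Q\in\Pi^\alpha_\eps$. There are an integer $N\le(6e)^d(\eps/d)^{d/\gamma}$, deterministic signs $w_1,\dots,w_N$, and a coupling of $Y\sim Q$ with responses $Z^1,\dots,Z^N$ such that:
\begin{enumerate}[(i)]
\item $f(Y)=\sum_{i=1}^Nw_if(Z^i)$ for every $f$ that is a sum of functions of at most $d$ tokens;
\item $\E\,g(Z^i)\le e^{d/2}\|g\|_{\alpha'}$ for every $i$ and every measurable $g\ge0$.
\end{enumerate}
In particular, every $f$ as in (i) satisfies
\begin{equation}\label{eq:alpha}
\E_Q|f|\le27^d\Bigl(\frac\eps d\Bigr)^{d/\gamma}\|f\|_{\alpha'},
\qquad
Q(|f|>Nu)\le e^{d/2}N\,P(|f|>u)^{1/\alpha'}\quad(u>0).
\end{equation}
The first bound is optimal up to a factor $C_\alpha^d$. If $p<\alpha'$, no finite bound in terms of $\eps$ and $\|f\|_p$ holds uniformly over references, even for $T=1$.
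\end{theorem}

The tail bound in \eqref{eq:alpha} needs no moments at all. The theorem also indicates how to choose the order when a $p$-th moment is controlled. Safety requires $\alpha\ge p/(p-1)$, and the exponent $d/2$ requires $\alpha\ge2$. No order gives a smaller exponent. Hence $\alpha=\max\{2,p/(p-1)\}$ is the least order with the best rate.

\section{Applications to RLHF with Heavy-Tailed Rewards}\label{sec:rlhf}

Let $r$ be the gold reward, $\hat r$ the proxy reward and $\Delta=\hat r-r$, all in $L^2(P)$. The regret of a policy $\hat Q$ is
\[
\mathrm{Reg}_\eps(\hat Q)=\sup_{Q\in\Pi_\eps}\E_Qr-\E_{\hat Q}r.
\]
If $\hat Q$ below is only an approximate maximizer, its optimization error is added to the regret bounds.

\subsection{Gold-reward regret}

\begin{theorem}[Regret under a token-level budget]\label{thm:regret}
Let $\eps\ge1$, and let $\hat Q$ maximize $\E_Q\hat r$ over $\Pi_\eps$. Then
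\[
\mathrm{Reg}_\eps(\hat Q)\le2\sqrt e\,\tn{\Delta-\E\Delta}{1+\eps}.
\]
If $\Delta\in\cD_d(\delta)$ and $d\le\eps$, then $\mathrm{Reg}_\eps(\hat Q)\le2\delta\,\Phi_d(\eps)$. Conversely, every procedure that selects a policy from $(P,\hat r,\delta,d,\eps)$ has worst-case regret at least $\delta\eps^{d/2}/\sqrt{2\,d!}$ over instances with $\Delta\in\cD_d(\delta)$.
\end{theorem}

The policy $\hat Q$ uses neither $d$ nor $\delta$. It is minimax optimal up to a factor $O(d^{1/4})$ for all of them simultaneously. Only the error needs to have low degree.

\subsection{Catastrophic Goodhart persists under sequence-level regularization}\label{sec:ceiling}

Call $Q$ \emph{score-based} if $dQ/dP$ is a function of $\hat r$. Replacing $dQ/dP$ by its conditional expectation given $\hat r$ preserves the proxy reward and does not increase any divergence that obeys data processing. A unique optimizer under such a divergence is therefore score-based. This class contains exponential tilting, the R\'enyi optimizers of \citet{zhang2026} at every order and budget, and best-of-$n$. It also contains these methods applied to a clipped or otherwise transformed score.

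Let a response consist of $m$ independent uniform signs, followed by an independent real token $z$ of mean zero and variance one. For $0<\delta\le1$, put
\[
v=\frac{y_1+\dots+y_m}{\sqrt m},\qquad \hat r=v+\frac\delta2z.
\]
Call a gold reward $r$ \emph{$d$-admissible} if $\hat r-r\in\cD_d(\delta)$. The reward $r=v$ is $d$-admissible for every $d\ge1$.

\begin{theorem}[Separation in gold reward]\label{thm:sep}
\leavevmode
\begin{enumerate}[(i)]
\item For every $m$ and every score-based policy $Q$,
\[
\E_Qv\le
\begin{cases}
C\sqrt{\log(e/\delta)},&\text{if $z$ has density }\tfrac32(1+|z|)^{-4},\\[2pt]
C_\theta\,\delta^{-\theta/(2-\theta)},&\text{if $z$ has density proportional to }e^{-c_\theta|z|^\theta},\ 0<\theta\le1.
\end{cases}
\]
\item Let $d\le\eps\le m$ and $\delta\,\Phi_d(\eps)\le\sqrt\eps/2$. Some $Q\in\Pi_\eps$ has $\E_Q\hat r\ge\sqrt\eps$. Every such policy, and so every proxy maximizer in $\Pi_\eps$, satisfies
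\[
\E_Qr-\E r\ge\sqrt\eps/2\qquad\text{for all $d$-admissible }r.
\]
For $d=1$ and $\delta\le1/4$, this applies to every $\eps\in[1,m]$. For $d\ge2$, $\delta\le e^{-d/2}/2$ and $m$ large, a suitable $\eps$ gives a gain of at least $c_d\,\delta^{-1/(d-1)}$.
\item For even $d$, some $d$-admissible $r$ satisfies $\E_Qr-\E r\le C_d\,\delta^{-1/(d-1)}$ for every policy $Q$.
\end{enumerate}
\end{theorem}

The mechanism in (i) is the one identified by \citet{kwa2024}: a high score is best explained by one large error. The ceiling holds even for sub-Weibull errors, for which a R\'enyi constraint keeps the proxy reward finite. On the same instances, the token-level constraint raises the gold reward without limit as $m$ and $\eps$ grow. For even $d$, parts (ii) and (iii) show that its guaranteed gain has the best possible order in $\delta$.

\subsection{Learning from preferences}

Suppose that we observe $n$ independent pairs $(y,y')\sim P\otimes P$, and that $y$ is preferred with the Bradley--Terry probability $1/(1+e^{r(y')-r(y)})$. Let $\mathcal R$ be a finite class of $[0,B]$-valued rewards that contains $r$. Assume that every difference $\Delta$ of two members lies in $\cD_d(\kappa\sd\Delta)$. Parts (ii)--(iv) of Proposition~\ref{prop:examples} provide such classes. We assume no equivalence of moments, so $\Delta/\sd\Delta$ may be arbitrarily large on rare tokens.

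\begin{theorem}[Polynomial sample complexity]\label{thm:pref}
Let $\hat r$ be a maximum likelihood estimate in $\mathcal R$, and let $\hat Q$ maximize $\E_Q\hat r$ over $\Pi_\eps$, where $\eps\ge d$. With probability at least $1-\eta$,
\[
\mathrm{Reg}_\eps(\hat Q)\le8\kappa e^B\sqrt{\Bigl(\frac{e\eps}d\Bigr)^d\,\frac{\log(|\mathcal R|/\eta)}n}.
\]
Conversely, let $\eps\ge2d$, $m=\lfloor\eps/2\rfloor$ and $M=\binom md\ge(\eps/4d)^d$. There is a class with $|\mathcal R|=2$ and $B=\kappa=1$ on which every procedure has worst-case expected regret at least $\frac18\min\{1,\sqrt{M/n}\}$. Without the degree restriction, the same lower bound holds with $M=4^{m-1}$.
\end{theorem}

The bound of \citet{huang2025chi} has the coverage coefficient $1+\chi^2(Q\|P)$ of the comparator in place of $(e\eps/d)^d$. On $\Pi_\eps$, that coefficient can approach $e^\eps$. For low-degree classes, the budget that $n$ comparisons certify thus grows like $n^{1/d}$ instead of $\log n$.

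\section{Conclusions and Discussions}

A sub-Weibull assumption gives polynomial control of reward inflation by restricting the tails of the reward. We have shown that, for rewards of low degree, the same control follows from a restriction on the policy that a decoder can enforce. The resulting inequality has the constants of the Boolean cube for every autoregressive reference. It yields minimax guarantees on the gold reward that score-based methods cannot match.

Several limitations remain. Low degree is a hypothesis on the reward error. Some such hypothesis is necessary, as the coin-tossing example shows, but we have not tested this one on trained reward models. The set $\Pi_\eps$ excludes policies that put substantial mass on very unlikely tokens, and Proposition~\ref{prop:fail} shows that this cannot be avoided when only the variance is controlled. The results for infinite variance require independent tokens. Finally, our guarantees are statistical, and we do not address the computational cost of maximizing a proxy over $\Pi_\eps$.

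\begin{thebibliography}{99}\small
\bibitem[Aouad et~al.(2026)]{aouad2026} Aouad, A., El Gadarri, A., and Farias, V.~F. (2026). Revisiting scaling laws for reward optimization. arXiv:2609.38526.
\bibitem[Bafna et~al.(2020)]{bafna2020} Bafna, M., Srinivasan, S., and Sudan, M. (2020). Local decoding and testing of polynomials over grids. \emph{Random Structures \& Algorithms}, 57.
\bibitem[Bonami(1970)]{bonami1970} Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20.
\bibitem[Carlen and Kr\'ee(1991)]{carlen1991} Carlen, E. and Kr\'ee, P. (1991). $L^p$ estimates on iterated stochastic integrals. \emph{Annals of Probability}, 19.
\bibitem[Feldman and Zrnic(2021)]{feldman2021} Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}.
\bibitem[Gao et~al.(2023)]{gao2023} Gao, L., Schulman, J., and Hilton, J. (2023). Scaling laws for reward model overoptimization. In \emph{ICML}.
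\bibitem[Huang et~al.(2025a)]{huang2025chi} Huang, A., Zhan, W., Xie, T., Lee, J.~D., Sun, W., Krishnamurthy, A., and Foster, D.~J. (2025a). Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. In \emph{ICLR}.
\bibitem[Huang et~al.(2025b)]{huang2025bon} Huang, A., Block, A., Liu, Q., Jiang, N., Krishnamurthy, A., and Foster, D.~J. (2025b). Is best-of-$N$ the best of them? Coverage, scaling, and optimality in inference-time alignment. In \emph{ICML}.
\bibitem[Jia et~al.(2025)]{jia2025} Jia, Z., Rakhlin, A., and Xie, T. (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581.
\bibitem[Kalavasis et~al.(2024)]{kalavasis2024} Kalavasis, A., Zadik, I., and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. Preprint.
\bibitem[Keevash et~al.(2021)]{keevash2021} Keevash, P., Lifshitz, N., Long, E., and Minzer, D. (2021). Global hypercontractivity and its applications. arXiv:2103.04604.
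\bibitem[Keller et~al.(2023)]{keller2023} Keller, N., Lifshitz, N., and Marcus, O. (2023). Sharp hypercontractivity for global functions. arXiv:2307.01356.
\bibitem[Kunisky(2024)]{kunisky2024} Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. Preprint.
\bibitem[Kwa et~al.(2024)]{kwa2024} Kwa, T., Thomas, D., and Garriga-Alonso, A. (2024). Catastrophic Goodhart: Regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. In \emph{NeurIPS}.
\bibitem[Lacker(2020)]{lacker2020} Lacker, D. (2020). A non-exponential extension of Sanov's theorem via convex duality. \emph{Advances in Applied Probability}, 52.
\bibitem[Maccheroni et~al.(2009)]{maccheroni2009} Maccheroni, F., Marinacci, M., Rustichini, A., and Taboga, M. (2009). Portfolio selection with monotone mean-variance preferences. \emph{Mathematical Finance}, 19.
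\bibitem[Mironov et~al.(2019)]{mironov2019} Mironov, I., Talwar, K., and Zhang, L. (2019). R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.
\bibitem[O'Donnell(2014)]{odonnell2014} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Russo and Zou(2020)]{russo2020} Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Transactions on Information Theory}, 66.
\bibitem[Yang et~al.(2026)]{yang2026} Yang, H., Mittal, D., Dong, J., and Namkoong, H. (2026). Rare event estimation via iterative unalignment. arXiv:2609.24969.
\bibitem[Zhang et~al.(2026)]{zhang2026} Zhang, H., Li, B., Tian, W., and Sun, Q. (2026). Tail-aware information-theoretic bounds for LLM alignment under heavy-tailed rewards. arXiv:2604.10727.
\bibitem[Zhu et~al.(2023)]{zhu2023} Zhu, B., Jordan, M.~I., and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. In \emph{ICML}.
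\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs for Section \ref{sec:norm}}

We begin with a single token. For $\lambda\ge1$, write $M(X)=\bigl((\E X)^2+\lambda\Var X\bigr)^{1/2}$.

\begin{lemma}\label{lem:one}
Let $L$ be a probability density with $\chi^2=\Var L<\infty$. For every $X\in L^2$,
\begin{equation}\label{eq:cs}
\E[LX]\le(1+\chi^2/\lambda)^{1/2}M(X).
\end{equation}
If $N\in L^2$ is nonnegative, there is a unique $s\ge0$ with $s=(1-1/\lambda)\E(N\vee s)$, and
\[
\sup_L\,(1+\chi^2/\lambda)^{-1/2}\,\E[LN]=M(N\vee s).
\]
The supremum is attained by $L\propto(N-s)_+$, with the convention $L=1$ if $N=0$ almost surely.
\end{lemma}

\begin{proof}
We have $\E[LX]=\E X+\operatorname{Cov}(L,X)\le\E X+\chi\sd X$. The Cauchy--Schwarz inequality in $\R^2$ gives \eqref{eq:cs}.

The map $s\mapsto(1-1/\lambda)\E(N\vee s)$ is a contraction of $[0,\infty)$, so it has a unique fixed point. Put $X=N\vee s$. Since $N\le X$, \eqref{eq:cs} bounds the supremum by $M(X)$. If $\E X=0$, there is nothing more to prove. Otherwise take
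\[
L=\frac{\lambda(N-s)_+}{\E X}=1+\frac{\lambda(X-\E X)}{\E X}.
\]
This is a density with $LN=LX$. Moreover, $\E[LX]=M(X)^2/\E X$ and $1+\chi^2/\lambda=M(X)^2/(\E X)^2$. The supremum is therefore attained.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dual}}

\emph{Part (i).} Apply Lemma~\ref{lem:one} conditionally on $y_{<t}$. The threshold $s_t$ is measurable, as a limit of fixed-point iterates. By \eqref{eq:cs} with $X=N_t$,
\begin{equation}\label{eq:crude}
N_{t-1}^2\le\lambda\,\E_{t-1}N_t^2.
\end{equation}
Hence every $N_t$ is in $L^2(P)$. Null sets of $P$ play no role, since $Q\ll P$. The factor $D_t$ depends only on $y_{<t}$. The lemma therefore shows that $N_tD_t$ is a supermartingale under every policy, and a martingale under the stated one. This gives $\tn fp=N_0$.

\emph{Part (ii).} The first inequality follows from $D_T\ge e^{-A_T/(2\lambda)}$.

For the second, fix $Q$ and define a policy $Q'$ as follows. If $\chi_t^2\le4\lambda$, put $L_t'=L_t$. Otherwise put $L_t'=1+\tau(L_t-1)$ with $\tau=2\sqrt\lambda/\chi_t<1$, so that $\chi_t'^2=4\lambda$. We claim that in both cases
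\[
L_t\,(1+\chi_t^2/\lambda)^{-1/2}\le L_t'\,2^{-\chi_t'^2/(4\lambda)}.
\]
In the first case, use $4^{x/4}\le1+x$ for $0\le x\le4$. In the second, use $\tau L_t\le L_t'$ and $(1+\chi_t^2/\lambda)^{-1/2}\le\tau/2$. Multiplying over $t$ and integrating against $|f|\,dP$ gives
\[
\E_Q[|f|D_T]\le\E_{Q'}\bigl[|f|\,2^{-A_T'/(4\lambda)}\bigr]\le\sum_{j\ge1}2^{1-j}\,\E_{Q'}\bigl[|f|\,\one\{A_T'\le4j\lambda\}\bigr].
\]
On $\{A_T'\le4j\lambda\}$, the policy $Q'$ has the same density as its filtered version in $\Pi_{4j\lambda}$. The $j$-th expectation is thus at most $G_f(4j\lambda)$.

\emph{Part (iii).} If $\lambda=1$, then $s_t=0$ and $N_{t-1}^2=\E_{t-1}N_t^2$, so $\tn f2=\|f\|_2$. The bound $\lambda^{T/2}\|f\|_2$ follows from \eqref{eq:crude}.

Let $q\in(1,2]$ be conjugate to $2\lambda$. Interpolation between $L^1$ and $L^2$, followed by Bernoulli's inequality, gives for every density
\[
\|L\|_q\le\|L\|_2^{1/\lambda}=(1+\chi^2)^{1/(2\lambda)}\le(1+\chi^2/\lambda)^{1/2}.
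\]
By H\"older's inequality and Lemma~\ref{lem:one}, $N_{t-1}^{2\lambda}\le\E_{t-1}N_t^{2\lambda}$. Iterating gives $N_0\le\|f\|_{2\lambda}$. \qed

\subsection{Proof of Proposition \ref{prop:fail}}

Let the first token equal $a$ with probability $u$ under $P$.

For (i), take $T=1$ and $u=e^{-\eps}$. Let $Q$ be the point mass at $a$, and put $f=(\one\{y_1=a\}-u)/\sqrt{u(1-u)}$. Every R\'enyi divergence equals $\log(1/u)=\eps$, and $\E_Qf=\sqrt{1/u-1}$.

For (ii), take $u=k^{-2}$ with $k\ge2$. Let the first token be binary, and append $k$ uniform signs. Put
\[
f=k\,\one\{y_1=a\}\cdot\frac{y_2+\dots+y_{k+1}}{\sqrt k}.
\]
This reward is centered and has variance one. Let $Q$ choose $a$ with probability $1/k$, at a cost $\chi_1^2=(k-1)/(k+1)\le1$. After $a$ it sets all signs to $+1$, at a cost of one each. Otherwise it follows $P$. Then $\E_QA_T\le2$ and $\E_Qf=\sqrt k$. \qed

\section{Proofs for Section \ref{sec:hyper}}

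\subsection{Proof of Theorem \ref{thm:hyper}}

Put $\lambda=p-1$ and $f=\sum_{k=0}^d\langle c_k,S_k\rangle$.

\smallskip\noindent\textbf{Step 1: Updating the coefficients.}
For a tensor $a$ of order $k+1$, let $\iota_\xi a$ be the tensor of order $k$ obtained by contracting its first index with $\xi$. Define $c^{(0)}=c$ and
\[
c_k^{(t)}=c_k^{(t-1)}+\iota_{\xi_t}c_{k+1}^{(t-1)},\qquad0\le k\le d,
\]
where tensors of order $d+1$ are zero. Let $S_k^{>t}$ be the iterated sum over times after $t$, with $S_0^{>t}=1$. For $k\ge1$ we have $S_k^{>t-1}=S_k^{>t}+\xi_t\otimes S_{k-1}^{>t}$. By induction on $t$,
\[
f=\sum_{k=0}^d\langle c_k^{(t)},S_k^{>t}\rangle.
\]
In particular, $f=c_0^{(T)}$.

\smallskip\noindent\textbf{Step 2: The unspent covariance.}
Let $R_t=I-\sum_{s\le t}C_s\succeq0$. This matrix depends only on $y_{<t}$. On sequences of tensors $a=(a_0,\dots,a_d)$, define a Hilbert seminorm by
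\[
|a|_t^2=\sum_{k=0}^d\lambda^k\langle a_k,R_t^{\otimes k}a_k\rangle,
\]
and put $X_t=|c^{(t)}|_t$. Then $X_T\ge|f|$ and $X_0^2=\sum_k\lambda^k|c_k|^2$.

\smallskip\noindent\textbf{Step 3: One token.}
Condition on $y_{<t}$. This fixes $a=c^{(t-1)}$ and the seminorm $|\cdot|_t$. The increment $Z=c^{(t)}-a$ is linear in $\xi_t$, so it has mean zero, and
\[
V:=\E_{t-1}|Z|_t^2=\sum_{k=1}^d\lambda^{k-1}\bigl\langle a_k,(C_t\otimes R_t^{\otimes(k-1)})a_k\bigr\rangle.
\]
Orthogonality and the triangle inequality give, respectively,
\[
\E_{t-1}X_t^2=|a|_t^2+V,\qquad\Var_{t-1}X_t\le\E_{t-1}(X_t-|a|_t)^2\le V.
\]
Since $\lambda\ge1$, it follows that
\begin{align*}
(\E_{t-1}X_t)^2+\lambda\Var_{t-1}X_t
&=\E_{t-1}X_t^2+(\lambda-1)\Var_{t-1}X_t\le|a|_t^2+\lambda V\\
&=a_0^2+\sum_{k=1}^d\lambda^k\bigl\langle a_k,\bigl(R_t^{\otimes k}+C_t\otimes R_t^{\otimes(k-1)}\bigr)a_k\bigr\rangle.
\end{align*}
Now $R_{t-1}=R_t+C_t$, and tensor products of positive semidefinite matrices are positive semidefinite. Hence
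\[
R_t^{\otimes k}+C_t\otimes R_t^{\otimes(k-1)}=R_{t-1}\otimes R_t^{\otimes(k-1)}\preceq R_{t-1}^{\otimes k}.
\]
We conclude that $(\E_{t-1}X_t)^2+\lambda\Var_{t-1}X_t\le X_{t-1}^2$.

\smallskip\noindent\textbf{Step 4: Change of measure.}
By Step 3 and \eqref{eq:cs}, every policy with finite $\chi_t$ satisfies
\[
\E_{t-1}[L_tX_t]\le(1+\chi_t^2/\lambda)^{1/2}X_{t-1}.
\]
Thus $X_tD_t$ is a nonnegative $Q$-supermartingale, and $\E_Q[|f|D_T]\le X_0$. Taking the supremum over $Q$ proves \eqref{eq:hyper}. \qed

\subsection{Proof of Corollary \ref{cor:level}}

By Theorem~\ref{thm:dual}(iii), the norm $\tn\cdot p$ is continuous on $L^2(P)$. Theorem~\ref{thm:hyper} therefore gives $\tn{f-\E f}p\le\lambda^{d/2}\sigma$ for all $f\in\cD_d(\sigma)$. Choose $\lambda=\eps/d\ge1$ in \eqref{eq:twosided} to get
\[
\E_Q|f-\E f|\le e^{d/2}(\eps/d)^{d/2}\sigma.
\]
The second inequality follows by taking the supremum over tensors with $\sum_{k=1}^d|c_k|^2\le1$.

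For the converse, take $T\ge\eps$ uniform signs and
\begin{equation}\label{eq:fT}
f_T(y)=\binom Td^{-1/2}\sum_{|S|=d}\ \prod_{t\in S}y_t.
\end{equation}
Let $Q$ make the signs independent with mean $\sqrt{\eps/T}$. Then $A_T=\eps$, and
\[
\E_Qf_T=\binom Td^{1/2}\Bigl(\frac\eps T\Bigr)^{d/2}\longrightarrow\frac{\eps^{d/2}}{\sqrt{d!}}.
\]
The last claim follows from $d!\le e\sqrt d\,(d/e)^d$. \qed

\subsection{Proof of Proposition \ref{prop:examples}}

\emph{Part (i).} Take $m=1$, $\xi_t=(\E_tf-\E_{t-1}f)/\sigma$ and $c_1=\sigma$. The case $\sigma=0$ is trivial.

\emph{Parts (ii) and (iii).} To compute the inner product of two basis products, integrate out the tokens from last to first. This proves orthonormality. The number of products equals the number of responses, so they form a basis.

Place the vector $(\psi_{t,j})_j$ in the $t$-th of $T$ orthogonal blocks of coordinates, and call the result $\xi_t$. Then $\sum_tC_t=I$. Each product of order $k$ is a coordinate of $S_k$, so Parseval's identity proves (ii).

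For (iii), use a fixed countable orthonormal basis at each position. A function of $d$ tokens involves only products of order at most $d$. Truncate the expansion and pass to the limit in $L^2(P)$.

\emph{Part (iv).} Let $H_t$ be the hidden state and $U_t=(H_t,y_t)$. Let $\mu_t$ be the law obtained by drawing a state from $\nu_t$ and then emitting a token. Given $U_{<t}$, or given $y_{<t}$, the law of $U_t$ has a density in $[a,b]$ with respect to $\mu_t$.

Let $\phi_t$ be a vector whose coordinates form an orthonormal basis of the centered functions in $L^2(\mu_t)$. A variance is the minimum of the mean squared distance to a constant. Hence, under either conditioning, the covariance of $\phi_t(U_t)$ lies between $aI$ and $bI$. Put
\[
\zeta_t=\E[\phi_t(U_t)\mid y_{\le t}]-\E[\phi_t(U_t)\mid y_{<t}].
\]
Then $\E_{t-1}\zeta_t=0$ and $\E_{t-1}\zeta_t\zeta_t^\top\preceq bI$.

Write $\zeta_S=\bigotimes_{t\in S}\zeta_t$, in increasing order of $t$. We claim that if $f$ is a sum of functions of at most $d$ of the first $T'$ tokens, then
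\begin{equation}\label{eq:hmm}
f=\sum_{S\subseteq[T'],\,|S|\le d}\langle c_S,\zeta_S\rangle,\qquad c_\emptyset=\E f,\qquad\sum_Sa^{|S|}|c_S|^2\le\E f^2.
\end{equation}
We use induction on $d$. The case $d=0$ is clear.

Write $f=\sum_{|S|\le d}f_S(y_S)$, and put $W_t=\E[f\mid U_{\le t}]$ for $t\le T'$. A term with $S\subseteq[t-1]$ contributes a function of $y_{<t}$ to $W_t$. By the Markov property, any other term contributes a function of $U_t$ and of at most $d-1$ earlier tokens. Expanding in $U_t$ gives
\[
W_t=B_t(y_{<t})+\langle F_t(y_{<t}),\phi_t(U_t)\rangle,
\]
where each coordinate of $F_t$ is a sum of functions of at most $d-1$ tokens. By the tower property, $\E_tf-\E_{t-1}f=\langle F_t,\zeta_t\rangle$. The martingale decomposition in the larger filtration gives
\[
\Var f=\sum_{t\le T'}\E\Var(W_t\mid U_{<t})\ge a\sum_{t\le T'}\E|F_t|^2.
\]
Apply the induction hypothesis to each coordinate of each $F_t$, and substitute in $f=\E f+\sum_t\langle F_t,\zeta_t\rangle$. This proves \eqref{eq:hmm}.

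Finally, place $\zeta_t/\sqrt b$ in the $t$-th block of coordinates to obtain an innovation process. The squared size of $f$ is then at most
\[
\sum_{S\ne\emptyset}b^{|S|}|c_S|^2\le(b/a)^d\Var f. \tag*{\qed}
\]

\section{Proofs for Section \ref{sec:alpha}}

\begin{lemma}[Subsampling]\label{lem:sub}
Let $P$ be a product measure and $Q\in\Pi_\eps^\alpha$. Let $Y\sim Q$ and $Y'\sim P$ be independent. Independently for each $t$, let $Z_t=Y_t$ with probability $\rho$, and $Z_t=Y_t'$ otherwise. Then every measurable $g\ge0$ satisfies
\[
\E\,g(Z)\le\exp(\rho^\gamma\eps)\,\|g\|_{\alpha'}.
\]
\end{lemma}

\begin{proof}
Assume $\rho>0$, since $Z\sim P$ otherwise. For $h\ge-1$, put
\[
\varphi(h)=(1+h)^\alpha-1-\alpha h=\alpha(\alpha-1)h^2\int_0^1(1-u)(1+uh)^{\alpha-2}\,du.
\]
We claim that
\begin{equation}\label{eq:phi}
\varphi(\rho h)\le\alpha\rho^\gamma\varphi(h).
\end{equation}
There are three cases.
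\begin{itemize}
\item If $(\alpha-2)h\ge0$, replacing $h$ by $\rho h$ does not increase the integral. Hence $\varphi(\rho h)\le\rho^2\varphi(h)$.
\item If $\alpha>2$ and $h<0$, the integral lies in $[1/\alpha,1/2]$ for both $h$ and $\rho h$. Hence $\varphi(\rho h)\le(\alpha/2)\rho^2\varphi(h)$.
\item If $\alpha<2$ and $h>0$, then $1+u\rho h\ge\rho(1+uh)$. Hence $\varphi(\rho h)\le\rho^\alpha\varphi(h)$.
\end{itemize}
This proves \eqref{eq:phi}.

Given $(Y_{<t},Z_{<t})$, the token $Z_t$ has density $\ell_t=1+\rho(L_t-1)$ with respect to $P_t$, where $L_t$ is evaluated at the prefix $Y_{<t}$. Let $\beta_t=\|\ell_t\|_{L^\alpha(P_t)}$. By \eqref{eq:phi} and the budget, on every path,
\[
\prod_t\beta_t^\alpha\le\exp\Bigl(\sum_t\int\varphi(\rho(L_t-1))\,dP_t\Bigr)\le\exp(\alpha\rho^\gamma\eps).
\]
We may assume $\|g\|_{\alpha'}<\infty$. Put $g_t=(\E_tg^{\alpha'})^{1/\alpha'}$. Since $P_t$ does not depend on the prefix, H\"older's inequality gives
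\[
\E\bigl[g_t(Z_{\le t})\mid Y_{<t},Z_{<t}\bigr]\le\beta_t\,g_{t-1}(Z_{<t}).
\]
Thus $g_t(Z_{\le t})/\prod_{s\le t}\beta_s$ is a supermartingale that starts at $\|g\|_{\alpha'}$. Its value at time $T$ is at least $e^{-\rho^\gamma\eps}g(Z)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alpha}}

\noindent\textbf{Step 1: The identity.}
Put $x=(\eps/d)^{1/\gamma}\ge1$ and $k=\lceil2dx\rceil\le3dx$. Draw $Y\sim Q$, $Y'\sim P$ and uniform labels $b_1,\dots,b_T\in[k]$, all independently. For $J\subseteq[k]$, let $Z^J_t=Y_t$ if $b_t\in J$, and $Z^J_t=Y_t'$ otherwise.

Fix the outcome of these draws. A function of at most $d$ tokens of $Z^J$ depends on at most $d$ coordinates of the indicator vector of $J$. Hence $J\mapsto f(Z^J)$ is a multilinear polynomial of degree at most $d$ on $\{0,1\}^k$. Its value at $J=[k]$ is the sum of its coefficients. By M\"obius inversion,
\[
f(Y)=\sum_{I\subseteq[k],\,|I|\le d}\ \sum_{J\subseteq I}(-1)^{|I|-|J|}f(Z^J).
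\]
The number of terms is $N\le2^d(ek/d)^d\le(6e)^dx^d$. This proves (i).

\smallskip\noindent\textbf{Step 2: Each term is close to the reference.}
For $|J|\le d$, the response $Z^J$ is the one in Lemma~\ref{lem:sub}, with $\rho=|J|/k\le1/(2x)$. Then $\rho^\gamma\eps\le d/2$, which proves (ii).

Taking $g=|f|$ and using $6e^{3/2}<27$ gives the first bound in \eqref{eq:alpha}. If $|f(Y)|>Nu$, then some term exceeds $u$ in absolute value. A union bound with $g=\one\{|f|>u\}$ gives the second bound.

\smallskip\noindent\textbf{Step 3: Optimality.}
Take $d$ independent binary tokens, each equal to $a$ with a small probability $u$. Let $Q$ raise each probability to $q=(\eps/d)^{1/\alpha}u^{1/\alpha'}$. Then
\[
\E_{t-1}L_t^\alpha-1\le q^\alpha u^{1-\alpha}=\eps/d,
\]
so $Q\in\Pi_\eps^\alpha$. The reward $f=u^{-d/p}\prod_t\one\{y_t=a\}$ has $\|f\|_p=1$ and
\[
\E_Qf=(\eps/d)^{d/\alpha}\,u^{d(1/\alpha'-1/p)}.
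\]
For $p=\alpha'$, this proves optimality when $\alpha\le2$. For $p<\alpha'$ and $d=1$, the mean tends to infinity as $u\to0$.

For $\alpha>2$, use $f_T$ from \eqref{eq:fT}, which has $\|f_T\|_{\alpha'}\le\|f_T\|_2=1$. Give the signs the common mean $\beta>0$ that exhausts the budget. As $T\to\infty$, we have $T\beta^2\to2\eps/(\alpha(\alpha-1))$. Hence
\[
\lim_{T\to\infty}\E_Qf_T=\frac1{\sqrt{d!}}\Bigl(\frac{2\eps}{\alpha(\alpha-1)}\Bigr)^{d/2}\ge\Bigl(\frac{2}{\alpha(\alpha-1)}\cdot\frac\eps d\Bigr)^{d/2}. \tag*{\qed}
\]

\section{Proofs for Section \ref{sec:rlhf}}

\subsection{Proof of Theorem \ref{thm:regret}}

For $Q\in\Pi_\eps$, the optimality of $\hat Q$ gives
\[
\E_Qr-\E_{\hat Q}r\le\E_{\hat Q}\Delta-\E_Q\Delta\le2\,G_{\Delta-\E\Delta}(\eps).
\]
The two upper bounds follow from \eqref{eq:twosided} with $\lambda=\eps$ and from Corollary~\ref{cor:level}.

For the lower bound, let a response consist of two blocks $x,x'$ of $T$ uniform signs. Put $f=(f_T(x)-f_T(x'))/\sqrt2$, with $f_T$ as in \eqref{eq:fT}. Take $\hat r=0$ and $r=\pm\delta f$. In both cases $\Delta\in\cD_d(\delta)$, and the procedure receives the same input. For one of the two signs, its output has expected gold reward at most zero. For either sign, biasing the appropriate block gives a policy in $\Pi_\eps$ whose gold reward tends to $\delta\eps^{d/2}/\sqrt{2\,d!}$ as $T\to\infty$. \qed

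\subsection{Proof of Theorem \ref{thm:sep}}

\emph{Part (i).} For a score-based policy, $\E_Qv\le\sup_x\E[v\mid\hat r=x]$. Let $q$ be the density of $\delta z/2$. In the two cases,
\[
|\log q(x-u)-\log q(x)|\le\omega(|u|),
\quad\text{with}\quad
\omega(u)=4\log(1+2u/\delta)\ \ \text{or}\ \ \omega(u)=c_\theta(2u/\delta)^\theta.
\]
Both functions $\omega$ are increasing and concave. Since $\E|v|\le1$, Jensen's inequality bounds the density of the conditional law of $v$ with respect to its prior:
\[
\frac{q(x-v)}{\E\,q(x-v)}\le\frac{e^{\omega(|v|)}}{\E\,e^{-\omega(|v|)}}\le e^{\omega(|v|)+\omega(1)}.
\]
Put $s^2=\E[v^2\mid\hat r=x]$. By concavity, the KL divergence of the conditional law from the prior is at most $\omega(s)+\omega(1)$. The variable $v$ is sub-Gaussian with variance proxy one, so $\E e^{v^2/4}\le\sqrt2$. The Donsker--Varadhan inequality now gives
\[
s^2\le4\omega(s)+4\omega(1)+2\log2.
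\]
In the first case, $\omega(s)\le4\log(1+2/\delta)+4s$, and so $s\le C\sqrt{\log(e/\delta)}$. In the second, either $s\le1$ or $s^2\le C_\theta\delta^{-\theta}s^\theta$, and so $s\le C_\theta\delta^{-\theta/(2-\theta)}$. Since $\E[v\mid\hat r=x]\le s$, part (i) follows.

\emph{Part (ii).} Give each sign the mean $\sqrt{\eps/m}$ and leave $z$ unchanged. This policy has $A_T=\eps$ and proxy reward $\sqrt\eps$. Let $Q\in\Pi_\eps$ be any policy with $\E_Q\hat r\ge\sqrt\eps$. Since $\E\hat r=0$, Corollary~\ref{cor:level} gives
\[
\E_Qr-\E r=\E_Q\hat r-(\E_Q\Delta-\E\Delta)\ge\sqrt\eps-\delta\,\Phi_d(\eps)\ge\sqrt\eps/2.
\]
For $d=1$, the condition on $\eps$ reduces to $\delta\le1/(2\sqrt e)$. For $d\ge2$, take
\[
\sqrt\eps=\Bigl(\frac{(d/e)^{d/2}}{2\delta}\Bigr)^{1/(d-1)}.
\]
Then $\delta\,\Phi_d(\eps)=\sqrt\eps/2$, and $\delta\le e^{-d/2}/2$ ensures that $\eps\ge d$.

\emph{Part (iii).} Let $B_d^2=(2d-1)!!$, which bounds $\E v^{2d}$. Put $h=(v^d-\E v^d)/B_d$ and $r=v-\delta h/2$. The error $\delta(z+h)/2$ is a sum of functions of at most $d$ tokens, and its variance is at most $\delta^2/2$. By Proposition~\ref{prop:examples}(iii), $r$ is $d$-admissible.

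Let $Q$ be any policy, and put $x=\E_Qv$. Since $d$ is even, Jensen's inequality gives $\E_Qv^d\ge x^d$. Also $\E v^d\le B_d$ and $\E r=0$. Hence
\[
\E_Qr-\E r\le x-\frac{\delta x^d}{2B_d}+\frac\delta2\le\Bigl(\frac{2B_d}\delta\Bigr)^{1/(d-1)}+\frac\delta2. \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:pref}}

\noindent\textbf{Upper bound.}
We use the standard Hellinger argument for maximum likelihood. For $r'\in\mathcal R$, let $p_{r'}$ be the law of the label given a pair, and put
\[
H^2(r')=\E\sum_{\text{labels}}\bigl(\sqrt{p_{r'}}-\sqrt{p_r}\bigr)^2.
\]
The square root of the likelihood ratio of $r'$ to $r$ has expectation $(1-H^2(r')/2)^n$. By Markov's inequality, the ratio is at least one with probability at most $e^{-nH^2(r')/2}$. A union bound gives
\[
H^2(\hat r)\le\frac{2\log(|\mathcal R|/\eta)}n
\]
with probability at least $1-\eta$.

For a fixed pair, the sum in the definition of $H^2$ is at least the squared difference of the two preference probabilities. The logistic function has derivative at least $e^{-B}/4$ on $[-B,B]$. Therefore
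\[
H^2(\hat r)\ge\frac{e^{-2B}}{16}\,\E\bigl(\Delta(y)-\Delta(y')\bigr)^2=\frac{e^{-2B}}8\Var\Delta.
\]
Thus $\sd\Delta\le4e^B\sqrt{\log(|\mathcal R|/\eta)/n}$. Apply Theorem~\ref{thm:regret} with $\delta=\kappa\sd\Delta$.

\smallskip\noindent\textbf{Lower bound.}
Let a response consist of two blocks $x,x'$ of $m$ uniform signs. A uniform sign has $\chi_t^2\le1$ under any policy, so every policy lies in $\Pi_\eps$. With $f_m$ as in \eqref{eq:fT}, put
\[
g=\frac{f_m(x)-f_m(x')}{2\sqrt M},\qquad r_\pm=\frac{1\pm\beta g}2,\qquad\beta=\min\{1,2\sqrt{M/n}\}.
\]
Then $|g|\le1$, $\Var g=1/(2M)$ and $\max g-\min g\ge1$. The class $\{r_+,r_-\}$ satisfies the assumptions with $B=\kappa=1$.

Given a pair with $u=r_+(y)-r_+(y')$, the KL divergence between the two label laws is $u\tanh(u/2)\le u^2/2$. Since $\E u^2=\beta^2/(4M)$, the KL divergence between the two data laws is at most $n\beta^2/(8M)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

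For any policy, the regrets under $r_+$ and $r_-$ are nonnegative, and their sum is $\beta(\max g-\min g)/2\ge\beta/2$. Integrating against the minimum of the two data laws shows that the two expected regrets sum to at least $\beta/4$. One of them is therefore at least $\beta/8$.

Without the degree restriction, take $g=\one\{\text{all signs are }+1\}-\one\{\text{all signs are }-1\}$. Then $\Var g=1/(2M)$ with $M=4^{m-1}$, and the same argument applies. \qed

\end{document}
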